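\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,parskip}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\boldsymbol{B}}
\newcommand{\X}{\boldsymbol{X}}

\title{A Short Proof of the Covariance Bounds for\\
Signatures of Fractional Brownian Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lasso regression on the signature of a fractional Brownian motion (fBm) depends
on the covariances between signature terms. Mohaddes, Iafrate and Lederer gave
explicit bounds for them, using Young integrals when the Hurst parameter $H$
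exceeds $1/2$, and the Nualart--Tindel rough path, up to total order $1/H$, when
$H<1/2$. We give short proofs of both bounds, with smaller constants. For
$H>1/2$, we compare each product of signature terms with a power of one Gaussian
variable. For $H<1/2$, It\^o's formula gives a scalar recursion for the moments,
and convexity of the Volterra kernel bounds the one integral that remains. This
also recovers their second moment bound for terms of order $n$ when $2nH<1$.
That bound can fail for larger $n$, and we replace it by one that holds whenever
$nH<1$.
\end{abstract}

\section{Introduction}

Signatures turn a path into a list of features on which one can run a linear
regression. To analyze such a regression, one has to know how large the features
are and how they are correlated. For fractional Brownian motion, the main
theoretical result of Mohaddes, Iafrate and Lederer \cite{MIL} is an explicit
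bound on the expected product of two signature terms (their Theorem~3.1 for
$H>1/2$ and Theorem~3.4 for $H<1/2$). The rough case rests on a long chain of
estimates for iterated stochastic integrals. In this paper, we show that the
chain can be avoided by adding these integrals before estimating them.

\textbf{Fractional Brownian Motions.}
Throughout, $\B=(B^1,\dots,B^d)$ is an fBm with Hurst parameter $H\in(0,1)$. Its
components are independent, continuous, centered Gaussian processes with
$B^i_0=0$ and $\E[(B^i_t-B^i_s)^2]=|t-s|^{2H}$. For $H<1/2$, we work with the
Volterra representation $B^i_t=\int_0^t K(t,u)\,dW^i_u$
\cite[Proposition~5.1.3]{Nualart}. Here $W$ is a $d$-dimensional Wiener process,
and
\begin{equation}\label{eq:kernel}
K(t,u)=c_H\,u^{\frac12-H}\Big[t^{H-\frac12}(t-u)^{H-\frac12}
+\big(\tfrac12-H\big)\int_u^t v^{H-\frac32}(v-u)^{H-\frac12}\,dv\Big]
\end{equation}
for $0<u<t$, with $K(t,u)=0$ otherwise. Note that $K\ge0$. The value of the
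normalizing constant $c_H>0$ enters only through the It\^o isometry
\begin{equation}\label{eq:isometry}
\int_0^\infty\big(K(t,u)-K(v,u)\big)^2\,du=(t-v)^{2H},\qquad 0\le v\le t.
\end{equation}

\textbf{Signature of a Path.}
A word is a tuple $I=(i_1,\dots,i_n)$ of letters from $\{1,\dots,d\}$, and
$|I|=n$ is its length. We fix $0\le s<t$, write $S_I=S_I(\B)_{st}$ for the
signature term of $I$ over $[s,t]$, and set $S_\emptyset=1$. The following
definitions are the ones used in \cite{MIL}.

\begin{definition}[Signature when $H>1/2$]
The term $S_I$ is the iterated Young integral
\[
S_I=\int_{s<u_1<\dots<u_n<t}dB^{i_1}_{u_1}\cdots dB^{i_n}_{u_n}.
\]
\end{definition}

\begin{definition}[Signature when $H<1/2$, {\cite[Theorem~1.1]{NT}}]
Put $a(u)=K(s,u)$ and $b(u)=K(t,u)$. Then
\begin{equation}\label{eq:NT}
S_I=\sum_{j=1}^n(-1)^{j-1}\int_{A^n_j}
\prod_{l<j}a(u_l)\;(b-a)(u_j)\prod_{l>j}b(u_l)
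\circ dW^{i_1}_{u_1}\cdots\circ dW^{i_n}_{u_n},
\end{equation}
where $A^n_j=\{(u_1,\dots,u_n)\in[0,t]^n: u_1>\dots>u_j<\dots<u_n\}$.
\end{definition}

As usual, the integral over $A^n_j$ is the sum of the iterated Stratonovich
integrals over the simplices that make up $A^n_j$, one for each admissible
ordering of the variables. For $f\in L^2[0,t]$, the differential $f\circ dW^i$
means Stratonovich integration against the martingale $\int f\,dW^i$. We take
\eqref{eq:NT} as the definition for every $n\ge1$; the levels
$n\le\lfloor1/H\rfloor$ form the Nualart--Tindel rough path.

Moments of these objects have been studied in both regimes. For $H>1/2$, Baudoin
and Coutin \cite{BC} computed the expected signature, and Passeggeri
\cite[Theorem~2.4]{Passeggeri} deduced from their formula the sharp bound
$\E[S_I]\le(t-s)^{2kH}/(2^kk!)$ for $|I|=2k$. Our upper bound in this regime
also follows from that result and the shuffle identity, so it is not new. We use
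the same positivity, but apply it directly to products, which makes both the
formula and the shuffle identity unnecessary. The device of making all letters
equal also appears in \cite[Lemma~2.4]{Xu}.

Our main contribution concerns $H<1/2$. The proof in \cite{MIL} follows Nualart
and Tindel \cite{NT}. It treats each simplex separately, splits it at time $s$,
expands the result into It\^o integrals, and goes through the possible
contraction patterns with pointwise kernel bounds and Beta integrals. Xu
\cite[Lemmas~2.4 and~2.5]{Xu} recently gave a shorter argument for the
moving-average kernel, with unspecified constants. It still works simplex by
simplex, using Gaussian pairings, time reversal and pointwise kernel bounds.

We keep the sum \eqref{eq:NT} intact. It solves a linear equation in which each
step deletes the first or the last letter of a word, so It\^o's formula reduces
the moment bound to a count of deletions. This equation is the differential form
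of the factorization of \eqref{eq:NT} as a quotient of two martingale signatures,
which is used in \cite[Lemma~2.5]{Xu}. Obtaining expected signatures from
It\^o's formula is a standard idea, familiar from Fawcett's formula for Brownian
motion; see \cite{FHT,CST}. About the kernel, we need only \eqref{eq:isometry}
and the fact that $K(\cdot,u)$ is nonnegative, decreasing and convex on
$(u,\infty)$. No signature estimate or algebraic identity from the papers above
is used in the proofs.

\section{Moment bounds for signature Lasso regression}

The signature Lasso regresses a response on the terms $S_I$ up to a fixed order,
with an $\ell_1$ penalty. Whether it selects the right terms depends on their
correlation structure \cite{Guo}. This motivates bounds on $\E[S_IS_J]$, which
we call a covariance, as in \cite{MIL}, although it is not centered. We record
the bounds stated there. Let $k\ge1$ and
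\[
\beta_{k,H}=\frac{\pi(\frac12-H)}{\cos(\pi H)}+\frac1{1-2kH}.
\]
For $|I|+|J|=2k$, Theorems~3.1 and~3.4 of \cite{MIL} read
\begin{align}
\E[S_IS_J]&\le\frac{2^{2k}}{k!}(t-s)^{2kH}
&&\text{if }H>\tfrac12,\label{eq:MILyoung}\\
\E[S_IS_J]&\le\frac{2^{2k}\beta_{k,H}}{k!\,H^k}(t-s)^{2kH}
&&\text{if }H<\tfrac12\text{ and }2k\le\lfloor1/H\rfloor.\label{eq:MILrough}
\end{align}
For $H<1/2$ and $|I|\le\lfloor1/H\rfloor$, Lemma~3.2 and Proposition~3.3 of
\cite{MIL} state that terms of odd order have mean zero and that
\begin{align}
\E[S_I]&\le\frac{\beta_{k,H}}{k!\,H^k}(t-s)^{2kH}
&&\text{if }|I|=2k,\label{eq:MILfirst}\\
\E[S_I^2]&\le\frac{2^{4n}}{n!\,H^n}
\Big(n^2+\frac{2^{2n}n^5\beta_{n,H}}{H^n}\Big)(t-s)^{2nH}
&&\text{if }|I|=n.\label{eq:MILsecond}
\end{align}
When $2kH=1$, we read $\beta_{k,H}$ as $+\infty$. We prove
\eqref{eq:MILyoung}, \eqref{eq:MILrough} and \eqref{eq:MILfirst} on their whole
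range, and \eqref{eq:MILsecond} for $2nH<1$. Remark~\ref{rem:second} shows that
\eqref{eq:MILsecond} does not hold on the whole range stated for it.

\section{Upper bounds for covariances of signature terms}

In both regimes, the argument handles any number $r\ge1$ of factors at once.
First moments correspond to $r=1$ and covariances to $r=2$.

\subsection{Covariance when $H>1/2$}

\begin{theorem}[Upper bound for moments of the Young signature]\label{thm:young}
Let $H>1/2$, and let $I_1,\dots,I_r$ be words of total length $n$. If $n$ is
odd, then $\E[S_{I_1}\cdots S_{I_r}]=0$. If $n=2k$, then
\[
0\le\E[S_{I_1}\cdots S_{I_r}]
\le\frac{(2k)!}{|I_1|!\cdots|I_r|!}\,\frac{(t-s)^{2kH}}{2^kk!},
\]
with equality on the right when all letters coincide.
\end{theorem}

The proof is in the Appendix. For $r=2$, the first fraction is a binomial
coefficient and is at most $2^{2k}$. Hence \eqref{eq:MILyoung} holds, even with
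$2^k$ in place of $2^{2k}$.

\subsection{Covariance when $H<1/2$}

Recall that $a=K(s,\cdot)$ and $b=K(t,\cdot)$. The following lemma and
proposition are proved in the Appendix.

\begin{lemma}[Upper bounds for the kernel]\label{lem:kernel}
Let $H<1/2$. For $0\le v\le t$ and every integer $k\ge1$ with $kH<1$,
\begin{align}
\int_v^t(a+b)^2(u)\,du&\le4(t-v)^{2H},\label{eq:sum}\\
\int_0^t(b-a)^2(u)\,(t-u)^{2(k-1)H}\,du
&\le\frac{1-H}{1-kH}\,(t-s)^{2kH}.\label{eq:difference}
\end{align}
\end{lemma}

\begin{proposition}[Upper bound for mixed moments]\label{prop:mixed}
Let $H<1/2$, let the signature terms be given by \eqref{eq:NT}, and let
$I_1,\dots,I_r$ be words of total length $n\ge1$. If $n$ is odd, then
$\E[S_{I_1}\cdots S_{I_r}]=0$. If $n=2k$ and $kH<1$, then
\begin{equation}\label{eq:mixed}
\big|\E[S_{I_1}\cdots S_{I_r}]\big|
\le\frac{(2r^2)^{k-1}}{(k-1)!}\,\frac{1-H}{1-kH}\,(t-s)^{2kH}.
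\end{equation}
\end{proposition}

\begin{theorem}[Upper bound for the covariance]\label{thm:rough}
Let $H<1/2$, let the signature terms be given by \eqref{eq:NT}, and let
$2\le2k\le\lfloor1/H\rfloor$. Then
\begin{align*}
\big|\E[S_IS_J]\big|&\le\frac{2^{2k-2}}{k!\,H^k}(t-s)^{2kH}
&&\text{if }|I|+|J|=2k,\\
\big|\E[S_I]\big|&\le\frac{1}{k!\,H^k}(t-s)^{2kH}
&&\text{if }|I|=2k.
\end{align*}
In particular, \eqref{eq:MILrough} and \eqref{eq:MILfirst} hold, and
\eqref{eq:MILsecond} holds when $2nH<1$.
\end{theorem}

\begin{proof}
Since $2kH\le1$, we have $(1-H)/(1-kH)\le2$ and $k2^k\le(2k)^k\le H^{-k}$.
The constant in \eqref{eq:mixed} is therefore at most
\[
\frac{k2^k\,r^{2k-2}}{k!}\le\frac{r^{2k-2}}{k!\,H^k}.
\]
Take $r=2$ and $r=1$. The last sentence follows from $\beta_{k,H}\ge1$, where
for \eqref{eq:MILsecond} we take $J=I$ and $k=n$.
\end{proof}

\begin{remark}[Range of the second moment bound]\label{rem:second}
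Inequality \eqref{eq:MILsecond} is stated in \cite{MIL} for all
$n\le\lfloor1/H\rfloor$, but the integral estimates behind it require $2nH<1$.
For $n=2$ and $H=0.3$, we have $\beta_{n,H}<-3$, so its right-hand side is
negative. Proposition~\ref{prop:mixed} provides a replacement for $H<1/2$:
\[
\E[S_I^2]\le\frac{8^{n-1}}{(n-1)!}\,\frac{1-H}{1-nH}\,(t-s)^{2nH}
\qquad\text{if }|I|=n\ge1\text{ and }nH<1.
\]
This covers every $n\le\lfloor1/H\rfloor$ except $n=1/H$. In that case, for a
word with distinct letters, no bound $C(t-s)^{2nH}$ holds uniformly in $s$. The
logarithmic obstruction at $nH=1$ was identified by Xu \cite{Xu}; we include a
short verification at the end of the Appendix.
\end{remark}

\section{Conclusion}

The covariance bounds of \cite{MIL} follow from positivity of correlations when
$H>1/2$, and from one recursion and one convexity inequality when $H<1/2$. In
the rough case, summing before estimating replaces the products $(b-a)a$ and
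$(b-a)b$ of the individual simplices by the square $(b-a)^2$. This cancellation
is the reason why the pole of $\beta_{k,H}$ at $2kH=1$ disappears and the
estimate extends to $kH<1$.

\section{Appendix: Proofs}

\subsection{Notations}

We attach a variable $z_I$ to every nonempty word $I$ and set $z_\emptyset=1$.
These variables commute. For each letter $i$, define $R_i$ and $L_i$ on the
variables by
\[
R_i\,z_{(i_1,\dots,i_n)}=\mathbf 1_{\{i_n=i\}}\,z_{(i_1,\dots,i_{n-1})},
\qquad
L_i\,z_{(i_1,\dots,i_n)}=\mathbf 1_{\{i_1=i\}}\,z_{(i_2,\dots,i_n)},
\]
and extend them to polynomials by linearity and the product rule. They are
first-order differential operators that delete the letter $i$ from the right and
the left end of a word. For $H<1/2$, we set
\[
D_i=D_i(u)=b(u)R_i-a(u)L_i.
\]

\subsection{Proofs}

\subsubsection*{Proof of Theorem \ref{thm:young}}

Let $\X$ be the piecewise linear interpolation of $\B$ on a uniform grid of
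$[s,t]$ with mesh $\delta$. Two grid increments of $B^i$ at lag $l$ have
covariance $\frac12\delta^{2H}(|l+1|^{2H}-2|l|^{2H}+|l-1|^{2H})$, which is
nonnegative because $|x|^{2H}$ is convex. Different components are independent,
so
\[
0\le\E[\dot X^i_u\dot X^j_v]\le\E[\dot X^1_u\dot X^1_v]
\]
for all $i,j$ and all $u,v$ off the grid. By Wick's formula, the mean of a
product of centered jointly Gaussian variables is the sum, over all pairings, of
the products of the paired covariances. Hence
\[
0\le\E[\dot X^{i_1}_{u_1}\cdots\dot X^{i_n}_{u_n}]
\le\E[\dot X^{1}_{u_1}\cdots\dot X^{1}_{u_n}].
\]
Integrate this over the product of the $r$ simplices belonging to
$I_1,\dots,I_r$. The $p$-fold iterated integral of $X^1$ equals
$(B^1_t-B^1_s)^p/p!$, so
\begin{equation}\label{eq:comparison}
0\le\E\big[S_{I_1}(\X)_{st}\cdots S_{I_r}(\X)_{st}\big]
\le\frac{\E[(B^1_t-B^1_s)^n]}{|I_1|!\cdots|I_r|!},
\end{equation}
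with equality on the right when all letters coincide. The numerator is zero for
odd $n$ and equals $(2k)!\,(t-s)^{2kH}/(2^kk!)$ for $n=2k$.

Now let $\delta\to0$. For $1/2<\gamma<H$, the interpolations converge to $\B$
almost surely in the $\gamma$-H\"older norm, and iterated Young integrals are
continuous in this norm \cite{Young}. Thus the product in \eqref{eq:comparison}
converges almost surely to $S_{I_1}\cdots S_{I_r}$. It is bounded in $L^2$, by
\eqref{eq:comparison} with every word listed twice, so the expectations converge
too. \qed

\subsubsection*{Proof of Lemma \ref{lem:kernel}}

Since $K(v,u)=0$ for $u>v$, identity \eqref{eq:isometry} gives
$\int_v^tb^2\le(t-v)^{2H}$, and likewise $\int_v^ta^2\le(s-v)_+^{2H}$. Together
with $(a+b)^2\le2a^2+2b^2$, this proves \eqref{eq:sum}.

When we differentiate \eqref{eq:kernel} in its first argument, two of the three
terms cancel and leave
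\begin{equation}\label{eq:derivative}
\partial_\tau K(\tau,u)
=-c_H\big(\tfrac12-H\big)(u/\tau)^{\frac12-H}(\tau-u)^{H-\frac32},
\qquad\tau>u>0.
\end{equation}
This is negative and increasing in $\tau$, so $K(\cdot,u)$ is decreasing and
convex on $(u,\infty)$. Comparing the slopes of two chords gives
\begin{equation}\label{eq:chords}
0\le\frac{K(s,u)-K(t,u)}{t-s}\le\frac{K(v,u)-K(t,u)}{t-v},
\qquad0<u<v\le s.
\end{equation}
Put $h=t-s$ and $F(x)=\int_0^{(t-x)_+}(b-a)^2(u)\,du$. Then
\[
F(x)\le h^{2H}\quad\text{for }x\ge0,
\qquad
F(x)\le h^2x^{2H-2}\quad\text{for }x\ge h.
\]
The first bound follows from \eqref{eq:isometry}. The second is trivial for
$x\ge t$. For $h\le x<t$, square \eqref{eq:chords} with $v=t-x$, integrate over
$u\in(0,v)$, and use \eqref{eq:isometry}.

For $k=1$, \eqref{eq:difference} is the bound on $F(0)$. For $k\ge2$, put
$\theta=2(k-1)H$. By Tonelli's theorem, the left-hand side of
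\eqref{eq:difference} equals
\[
\int_0^\infty\theta x^{\theta-1}F(x)\,dx
\le h^{2kH}+\theta h^2\int_h^\infty x^{2kH-3}\,dx
=\frac{1-H}{1-kH}\,h^{2kH},
\]
where the last integral converges because $kH<1$. \qed

\subsubsection*{Proof of Proposition \ref{prop:mixed}}

\textbf{A linear equation.}
For $0\le v\le t$, let $Z_I(v)$ be the right-hand side of \eqref{eq:NT} with all
integration variables restricted to $[0,v]$ and with $a,b$ unchanged. Set
$Z_\emptyset=1$. Then $Z_I(t)=S_I$. For $I=(i_1,\dots,i_n)$ with $n\ge1$, we have
$Z_I(0)=0$ and
\begin{equation}\label{eq:linear}
dZ_I=Z_{(i_1,\dots,i_{n-1})}\,b\circ dW^{i_n}
-Z_{(i_2,\dots,i_n)}\,a\circ dW^{i_1}.
\end{equation}
For $n=1$, this is the definition. For $n\ge2$, the largest variable on each
simplex of $A^n_j$ is either $u_n$, with $j<n$, or $u_1$, with $j>1$. In the
first case it has weight $b$, and the other variables range over $A^{n-1}_j$. In
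the second case it has weight $a$, and the other variables range over
$A^{n-1}_{j-1}$; the shift in $j$ produces the minus sign. Summing over $j$
gives \eqref{eq:linear}.

\textbf{It\^o's formula.}
Let $P$ be a polynomial in the variables $z_I$. By \eqref{eq:linear} and the
Stratonovich chain rule,
\[
dP(Z)=\sum_{i=1}^d\Big((R_iP)(Z)\,b\circ dW^i-(L_iP)(Z)\,a\circ dW^i\Big).
\]
So the local martingale part of $P(Z)$ is $\sum_i\int(D_iP)(Z)\,dW^i$. Applying
this to $R_iP$ and $L_iP$ identifies the It\^o correction, and we obtain
\begin{equation}\label{eq:ito}
dP(Z)=\sum_{i=1}^d(D_iP)(Z)\,dW^i+\frac12\sum_{i=1}^d(D_i^2P)(Z)\,du.
\end{equation}
For $P=z_I$, the right-hand side involves only shorter words. Since
$a,b\in L^2[0,t]$, the Burkholder--Davis--Gundy inequality and induction on
$|I|$ show that $\sup_{v\le t}|Z_I(v)|$ has moments of all orders. Hence the
It\^o integrals in \eqref{eq:ito} have mean zero. Products of odd total length
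also have mean zero, because they change sign when $W$ is replaced by $-W$.

\textbf{Counting deletions.}
Fix $r$. Let $\mathcal M_n$ be the finite set of monomials
$z_{I_1}\cdots z_{I_r}$ of total length $n$, where empty words are allowed, and
put
\[
m_k(v)=\max_{P\in\mathcal M_{2k}}\big|\E[P(Z(v))]\big|.
\]
An element of $\mathcal M_2$ has the form $z_{(j,l)}$ or $z_{(j)}z_{(l)}$, and
\[
\sum_iD_i^2z_{(j,l)}=\mathbf 1_{\{j=l\}}(b-a)^2,
\qquad
\sum_iD_i^2\big(z_{(j)}z_{(l)}\big)=2\cdot\mathbf 1_{\{j=l\}}(b-a)^2.
\]
Now let $P\in\mathcal M_n$. Each nonempty word has one first and one last
letter. Thus $D_1P,\dots,D_dP$ are linear combinations of elements of
$\mathcal M_{n-1}$, and the absolute values of all their coefficients, taken
together, sum to at most $r(a+b)$. Using this twice, we see that $\sum_iD_i^2P$
is a combination of elements of $\mathcal M_{n-2}$ whose absolute coefficients
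sum to at most $r^2(a+b)^2$. Taking expectations in \eqref{eq:ito} therefore
gives
\[
m_1(v)\le\int_0^v(b-a)^2(u)\,du,
\qquad
m_k(v)\le\frac{r^2}2\int_0^v(a+b)^2(u)\,m_{k-1}(u)\,du\quad(k\ge2).
\]
We iterate, use the symmetry of the integrand in $u_2,\dots,u_k$, and apply
\eqref{eq:sum}:
\begin{align*}
m_k(t)
&\le\int_{0<u_1<\dots<u_k<t}(b-a)^2(u_1)
\prod_{l=2}^k\frac{r^2}2(a+b)^2(u_l)\,du_1\cdots du_k\\
&=\frac1{(k-1)!}\int_0^t(b-a)^2(u)
\Big(\frac{r^2}2\int_u^t(a+b)^2(v)\,dv\Big)^{k-1}du\\
&\le\frac{(2r^2)^{k-1}}{(k-1)!}\int_0^t(b-a)^2(u)\,(t-u)^{2(k-1)H}\,du.
\end{align*}
Now \eqref{eq:difference} gives \eqref{eq:mixed}. \qed

\subsubsection*{The case $nH=1$ in Remark \ref{rem:second}}

This paragraph is not needed for the upper bounds. Let $H=1/n<1/2$, and let $I$
consist of $n$ distinct letters, so that $d\ge n$. Then the iterated integrals in
\eqref{eq:NT} have no It\^o corrections, and those over different simplices are
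orthogonal. Keeping only $j=1$ gives
\[
\E[S_I^2]\ge\frac1{(n-1)!}\int_0^t\big(K(t,u)-K(s,u)\big)^2
\Big(\int_u^tK(t,v)^2\,dv\Big)^{n-1}du.
\]
For $t/2<u<t$, formulas \eqref{eq:kernel} and \eqref{eq:derivative} give
$K(t,u)\ge c(t-u)^{H-1/2}$ and $|\partial_tK(t,u)|\ge c(t-u)^{H-3/2}$ for some
$c>0$. By Fatou's lemma, there is $c'>0$ such that
\[
\liminf_{s\uparrow t}\frac{\E[S_I^2]}{(t-s)^2}
\ge c'\int_{t/2}^t(t-u)^{2nH-3}\,du
=c'\int_{t/2}^t\frac{du}{t-u}=\infty.
\]
Since $2nH=2$, no bound $C(t-s)^{2nH}$ holds uniformly in $s$. \qed

\end{document}
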